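# Unconstrained Submodular Maximization by a Totally Asynchronous Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

When double greedy runs on many threads, stale reads weaken its guarantee, and guarding against them makes threads wait. We avoid both costs by replacing the greedy pass with a contraction. For every non-negative submodular function on $\{0,\dots,L\}^n$, including set functions ($L=1$), we give a memoryless update rule with a unique fixed point. This fixed point is a product distribution whose expected value is at least half the optimum. If expected marginals are computed exactly, the rule converges to it under every fair schedule, with unbounded delays, at a rate per epoch independent of $n$ and $L$. A damped version uses only value queries and attains $1/2-\epsilon$ in expectation after $O(\epsilon^{-1/2}\log(1/\epsilon))$ epochs. On directed cuts, the worst-case sensitivity of the fixed point to the weights is optimal up to a constant factor, among all deterministic choices of a product distribution with the same ratio.

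## 1 Introduction

The double greedy algorithm [1] maximizes a non-negative submodular set function to within a factor $1/2$. No better constant is possible with polynomially many value queries [2]. Each of its decisions depends on the earlier ones, which makes it hard to run on many threads.

Pan et al. [3] studied two remedies. Their hogwild algorithm never waits, but it loses an additive term, and in their examples the bound on this term grows with the delay. Their concurrency control algorithm keeps the factor $1/2$ and reproduces a sequential run, but threads block whenever a decision must be validated.

We show that one algorithm can run without waiting, keep the factor $1/2$, and converge to an answer that does not depend on the schedule. For a set function, each element $i$ stores one probability $p_i$. A thread reads the other probabilities, however stale. It computes an average gain $\alpha_i$ from adding $i$ and an average gain $\beta_i$ from removing $i$, and writes

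$$p_i\leftarrow\frac12+\frac{\alpha_i-\beta_i}{2(\alpha_i+\beta_i)+3|\alpha_i-\beta_i|}.$$

The rule has no step size, clock, priority order or stored history. We prove that it strictly shrinks distances in a logarithmic maximum metric, for every submodular function.

Our contributions are as follows. Throughout, $F$ is non-negative and submodular on $\{0,\dots,L\}^n$, and we assume neither sparsity nor concavity along coordinates.

1. We construct an update map with a unique fixed point, and prove that rounding this point gives a $1/2$-approximation in expectation (Theorems 4.4 and 5.1).
2. With exact averages, every fair execution converges to that point, and is within distance $6/(k+2)$ after $k$ epochs. Persistent relative errors of size $\zeta\le1/2$ add only $O(\sqrt\zeta)$ (Theorem 5.2).
3. With damping, value queries suffice for ratio $1/2-\epsilon$ in $O(\epsilon^{-1/2}\log(1/\epsilon))$ epochs (Theorem 5.5). For $L>1$ without coordinate-wise concavity, the known $1/2$-approximation [7] treats the variables one after another. To our knowledge, ours is the first to reach $1/2-\epsilon$ in a number of rounds independent of $n$.
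4. For directed cuts, we determine up to a constant factor how stable a deterministically chosen product distribution can be at each ratio $1/2-\epsilon$ with $0\le\epsilon\le1/64$. Our fixed points attain the bound (Theorem 6.1).

Unlike double greedy, the algorithm visits each variable repeatedly. Its limit agrees with a sequential run of the new rule, and need not agree with double greedy. For set functions in synchronized rounds, the $O(\log(1/\epsilon))$-round algorithm of Ene and Nguyen [6] is faster. Section 7 gives a fuller comparison.

## 2 Submodular maximization

A function $F:\{0,\dots,L\}^n\to\mathbb R$ is *submodular* if $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$ for all $x,y$. Each increment $F(x_{-i},z)-F(x_{-i},z-1)$ is then non-increasing in $x_{-i}$. It may vary arbitrarily with $z$. We write $F^*=\max F$.

We index increments by pairs $e=(i,z)$ with $1\le z\le L$. Let $\mathcal Q$ be the convex set of matrices $q\in[0,1]^{n\times L}$ with non-increasing rows. To *round* $q$, draw independent uniform $U_1,\dots,U_n\in[0,1]$ and set

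$$X_i(q)=|\{z:U_i<q_{iz}\}|,\qquad\text{so that}\quad P(X_i(q)\ge z)=q_{iz}.$$

The extension $G(q)=E[F(X(q))]$ is a polynomial that is affine in each row. Its partial derivative $G_e$ is the expected increment at $e$. By submodularity, all second derivatives $G_{ee'}$ are non-positive on $\mathcal Q$. Hence each $G_e$ is non-increasing on $\mathcal Q$.

Double greedy compares marginals at a growing lower solution and a shrinking upper solution. Following [6], we average them along the straight paths from $\mathbf 0$ and $\mathbf 1$ to $p$:

$$\alpha_e(p)=\int_0^1G_e(tp)\,dt,\qquad \beta_e(p)=-\int_0^1G_e(\mathbf 1-t(\mathbf 1-p))\,dt,\qquad s_e=\alpha_e+\beta_e .$$

Since $tp\le\mathbf 1-t(\mathbf 1-p)$, we have $s_e\ge0$. The next lemma is the three-line argument of [6, Lemma 3.1], written for general $L$.

**Lemma 2.1.** *Let $p,o\in\mathcal Q$, where $o$ has entries in $\{0,1\}$. Then*

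$$2G(p)-G(\mathbf 0)-G(\mathbf 1)=\sum_e\big[p_e\alpha_e(p)+(1-p_e)\beta_e(p)\big],$$

$$G(o)-G(p)\le\sum_{e:\,o_e=1}(1-p_e)\alpha_e(p)+\sum_{e:\,o_e=0}p_e\beta_e(p).$$

*Proof.* For the identity, integrate $\nabla G$ along the two paths and add. For the inequality, let $o(t)=(1-t)o+tp$. Then

$$G(o)-G(p)=\int_0^1\sum_e(o_e-p_e)\,G_e(o(t))\,dt.$$

Use $o(t)\ge tp$ in the terms with $o_e=1$, and $o(t)\le\mathbf 1-t(\mathbf 1-p)$ in the others. □

## 3 Parallel execution without coordination

### 3.1 Updates

A *state* is a point of $\mathcal P=\mathcal Q\cap[1/6,5/6]^{n\times L}$. Row $i$ is kept in its own register. Variable $i$ *depends on* $j\ne i$ if some increment of $i$ varies with $x_j$.

An update of $i$ obtains a current or earlier value of each register on which $i$ depends. It computes a new row from this *view* and writes it to register $i$. The values in a view need never have coexisted. Several threads may update the same variable, and a slow thread may overwrite a newer result. Only the reading or writing of a single register is atomic.

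An execution is *fair* if every register is written infinitely often, and each initial or written value is read by only finitely many updates. This is the totally asynchronous model [10, 11]. It places no bound on delays.

### 3.2 Depth and epochs

Initial values have *depth* $0$. A written value has depth one more than the smallest depth in its view, or infinite depth if the view is empty. We say that $k$ *epochs* have elapsed once the registers will only ever hold values of depth at least $k$. The update rule does not use depths.

In a fair execution, induction on $k$ shows that only finitely many values have depth below $k$. Every epoch therefore ends.

## 4 A contraction for arbitrary submodular F

Fix a damping parameter $\eta\in[0,1]$ and let $\gamma=1+\eta$. The choice $\eta=0$ is allowed.

Given numbers $(\alpha_z,\beta_z)_{z=1}^L$, define

$$D(z)=\sum_{y\le z}(\alpha_y-\beta_y),\qquad S(z)=\sum_{y\le z}(\alpha_y+\beta_y)\qquad(0\le z\le L).$$

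Consider the following random level $Z$.

- With probability $1/6$ each, $Z=0$ or $Z=L$.
- Otherwise, draw $W\in\mathbb R$ with density $3\gamma/(2\gamma+3|w|)^2$, and let $Z$ be the smallest maximizer of $D(z)-W\,S(z)$.

The *response* $R(\alpha,\beta)$ is the row $(P(Z\ge z))_{z=1}^L$. It is a deterministic function of $(\alpha,\beta)$, and its entries are non-increasing and lie in $[1/6,5/6]$.

> **Algorithm 1: Hogwild contraction**
>
> 1. Start from any $p\in\mathcal P$.
> 2. On every thread, repeat:
>    - Choose a variable $i$ and read a view $v$.
>    - Compute or estimate $\alpha_{iz}(v)$ and $\beta_{iz}(v)$ for $z=1,\dots,L$.
>    - Write the response to these numbers into register $i$.
> 3. When a solution is wanted, round the current state.

Let $T:\mathcal P\to\mathcal P$ be the map that updates every row exactly, using the same view.

For $a+b>0$, put

$$\varphi(a,b)=\frac12+\frac{a-b}{2\gamma(a+b)+3|a-b|}.$$

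For $a+b=0$, put $\varphi=5/6$ if $a>b$, and $\varphi=1/6$ otherwise.

**Lemma 4.1.** *If $\alpha_z+\beta_z\ge0$ for all $z$, then*

$$R_z(\alpha,\beta)=\max_{z\le m\le L}\ \min_{0\le l<z}\ \varphi\Big(\sum_{l<y\le m}\alpha_y,\ \sum_{l<y\le m}\beta_y\Big).$$

*Proof.* The smallest maximizer is at least $z$ exactly when some $m\ge z$ satisfies

$$D(m)-D(l)>W\,(S(m)-S(l))\quad\text{for all }l<z.$$

For a fixed pair $(l,m)$, the values of $W$ satisfying this inequality form a left half-line, possibly empty or all of $\mathbb R$. Integrating the density shows that $1/6$ plus $2/3$ of its probability is the displayed value of $\varphi$. The half-lines are nested, so intersections give minima and unions give maxima. □

For $L=1$ and $\eta=0$, this is the rule in the introduction.

We measure distances by relative changes in $p$ and $1-p$. Define

$$\theta(x)=\begin{cases}\log(2x),&x\le1/2,\\-\log(2-2x),&x\ge1/2,\end{cases}\qquad \operatorname{dist}(p,p')=\max_e|\theta(p_e)-\theta(p'_e)|.$$

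We use the same distance for single rows. The function $\theta$ is $C^1$, with $\theta'(x)=1/\min\{x,1-x\}\ge2$. The diameter of $\mathcal P$ is $2\log3<3$.

**Lemma 4.2.** *Let $p,p'\in\mathcal P$ be at distance $\rho$. There is a $C^1$ path from $p$ to $p'$ in $\mathcal P$, parametrized by $[0,1]$, along which*

$$|\dot\alpha_e|+|\dot\beta_e|\le\rho\,s_e\qquad\text{for every }e.$$

*Consequently $|\alpha_e(p')-\alpha_e(p)|+|\beta_e(p')-\beta_e(p)|\le(\exp(\rho)-1)\,s_e(p)$.*

*Proof.* Interpolate linearly in the coordinates $\theta(p_e)$. This preserves the range of the entries and their order within each row. At a point $q$ of the path, $|\dot q_{e'}|\le\rho\min\{q_{e'},1-q_{e'}\}$.

Since $G_{ee'}\le0$,

$$|\dot\alpha_e|\le-\rho\int_0^1t\sum_{e'}G_{ee'}(tq)\,q_{e'}\,dt=-\rho\int_0^1t\,\frac{d}{dt}G_e(tq)\,dt=\rho\big(\alpha_e(q)-G_e(q)\big).$$

In the same way,

$$|\dot\beta_e|\le\rho\int_0^1t\,\frac{d}{dt}G_e(\mathbf 1-t(\mathbf 1-q))\,dt=\rho\big(\beta_e(q)+G_e(q)\big).$$

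Adding these bounds cancels $G_e(q)$ and proves the first claim. It follows that $s_e\le\exp(\rho u)\,s_e(p)$ at parameter $u$. Integrating over $u$ gives the second claim. □

The function $\varphi$ is chosen to absorb this amount of variation. Let

$$\omega(\rho)=\frac{\rho}{1+\max\{\eta,\rho/6\}}.$$

This function is increasing, and $\omega(\rho)<\rho$ for $\rho>0$, even when $\eta=0$. It is subadditive because $\omega(\rho)/\rho$ is non-increasing.

**Lemma 4.3.** *Let $a,b$ be $C^1$ functions on $[0,1]$ with $a+b\ge0$ and $|\dot a|+|\dot b|\le\rho(a+b)$, where $0\le\rho\le6$. Then the values of $\theta(\varphi(a,b))$ at the two endpoints differ by at most $\omega(\rho)$.*

*Proof.* Let $s=a+b$. Since $|\dot s|\le\rho s$, either $s$ vanishes identically or it is always positive. In the first case $a$ and $b$ are constant, and we are done.

In the second case let $w=(a-b)/s$. Since $2\max\{|a|,|b|\}=s(1+|w|)$,

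$$|\dot w|=\frac{2|b\dot a-a\dot b|}{s^2}\le(1+|w|)\rho .$$

Put $\psi=2w/(2\gamma+|w|)$. Substitution gives

$$\Theta:=\theta(\varphi(a,b))=\operatorname{sign}(\psi)\log(1+|\psi|).$$

Using $1\le\gamma\le2$, we have

$$\frac{d\Theta}{dw}=\frac{4\gamma}{(2\gamma+|w|)(2\gamma+3|w|)}\le\frac1{\gamma+2|w|}\le\frac1{\gamma(1+|w|)},$$

$$\frac{d\psi}{dw}=\frac{4\gamma}{(2\gamma+|w|)^2}\le\frac1{1+|w|}.$$

The first bound shows that $\Theta$ changes by at most $\rho/(1+\eta)$.

The second shows that $\psi$ changes by at most $\rho$. The change in $\Theta$ is then the integral of $1/(1+|\psi|)$ over an interval of length at most $\rho$. This integral is largest for an interval centered at zero, so it is at most

$$2\log(1+\rho/2)\le\frac{\rho}{\sqrt{1+\rho/2}}\le\frac{\rho}{1+\rho/6}.$$

Here we used $\log(1+x)\le x/\sqrt{1+x}$ and $\sqrt{1+x}\ge1+x/3$ for $0\le x\le3$. □

**Theorem 4.4.** *For every submodular $F$ and all $p,p'\in\mathcal P$,*

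$$\operatorname{dist}(T(p),T(p'))\le\omega(\operatorname{dist}(p,p')).$$

*The map $T$ has exactly one fixed point $p^*$.*

*Proof.* Let $\rho=\operatorname{dist}(p,p')$. Summing Lemma 4.2 over the levels $l<y\le m$ of a row shows that each pair of sums in Lemma 4.1 satisfies the hypothesis of Lemma 4.3. Thus $\theta\circ\varphi$ changes by at most $\omega(\rho)$ on each pair. The increasing function $\theta$ commutes with maxima and minima, and these operations preserve a uniform bound on changes. This proves the inequality.

In particular $T$ is continuous on the compact convex set $\mathcal P$, so Brouwer's theorem gives a fixed point. Two fixed points at distance $\rho>0$ would give $\rho\le\omega(\rho)<\rho$. □

### 4.1 Computing an update

Let $0\le\zeta\le1/2$. An update with view $v$ is *$\zeta$-accurate* if it uses estimates satisfying

$$|\hat\alpha_e-\alpha_e(v)|+|\hat\beta_e-\beta_e(v)|\le\zeta\,s_e(v)$$

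for every $e$ in its row. The errors may be adversarial.

**Corollary 4.5.** *A $\zeta$-accurate update of $i$ writes a row within distance $2\zeta$ of $T_i(v)$.*

*Proof.* Interpolate linearly between the true values and the estimates. Along this path each sum $\alpha_e+\beta_e$ is at least $s_e(v)/2$. Lemma 4.3 therefore applies with $\rho=2\zeta$ to every pair of sums in Lemma 4.1. □

**Example: max directed cut.** Let $w_{ij}\ge0$ be the arc weights. Then

$$\alpha_i=\sum_jw_{ij}-\frac12\sum_j(w_{ij}+w_{ji})v_j,\qquad s_i=\frac12\sum_j(w_{ij}+w_{ji}).$$

An exact update takes one pass over the neighbors of $i$.

**Example: set cover.** For $F(A)=|\{l:A\cap S_l\ne\emptyset\}|-\lambda|A|$, we have

$$\alpha_i=-\lambda+\sum_{S_l\ni i}\int_0^1\prod_{j\in S_l\setminus i}(1-tv_j)\,dt,\qquad \beta_i=\lambda-\sum_{S_l\ni i}\frac1{|S_l|}\prod_{j\in S_l\setminus i}(1-v_j).$$

An exact update only requires integrating explicit polynomials in one variable.

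For a general value oracle, we sample. Appendix B proves the following.

**Lemma 4.6.** *For any view and any $\zeta,\nu\in(0,1/2]$, a single batch of $O(L\zeta^{-2}\log(2n)\log(L/\nu))$ value queries gives a $\zeta$-accurate update with probability at least $1-\nu$.*

## 5 Analysis of the algorithm

### 5.1 Approximation

Call a state $p$ *$\delta$-consistent* if each of its rows is the response to numbers $\hat\alpha_e,\hat\beta_e$ with $\hat s_e=\hat\alpha_e+\hat\beta_e\ge0$ and

$$|\hat\alpha_e-\alpha_e(p)|+|\hat\beta_e-\beta_e(p)|\le\delta\,\hat s_e.$$

The fixed point $p^*$ is $0$-consistent.

**Theorem 5.1.** *If $F$ is non-negative and submodular, every $\delta$-consistent state satisfies*

$$G(p)\ge\Big(\frac12-\frac{\eta^2}4-2\delta\Big)F^*.$$

*In particular, $E[F(X(p^*))]\ge F^*/2$ when $\eta=0$.*

The proof is in Appendix A.

### 5.2 Correctness under arbitrary delays

Define

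$$r_k=\min\Big\{\frac6{k+2},\ \frac3{(1+\eta)^k}\Big\},\qquad \kappa=\min\Big\{\frac{4\zeta}\eta,\ 6\sqrt\zeta\Big\}.$$

The first term in $\kappa$ is omitted when $\eta=0$.

**Theorem 5.2.** *Let $F$ be submodular, and consider any execution whose updates are $\zeta$-accurate. Every value of register $i$ with depth at least $k$ is within distance $r_k+\kappa$ of $p_i^*$. In particular, every fair execution with exact updates converges to $p^*$.*

*Proof.* Substitution gives $\omega(r_k)\le r_{k+1}$. Also,

$$\kappa-\omega(\kappa)=\max\Big\{\frac{\eta\kappa}{1+\eta},\ \frac{\kappa^2}{6+\kappa}\Big\}\ge2\zeta.$$

To see this, use the first term if $\kappa=4\zeta/\eta$ and the second if $\kappa=6\sqrt\zeta$.

We now argue by induction on $k$. The case $k=0$ holds because $r_0=3$ exceeds the diameter of $\mathcal P$.

Consider a value of depth at least $k+1$. Complete its view to a state $v$ by filling the other rows from $p^*$. This does not affect the averages for variable $i$. By induction, $\operatorname{dist}(v,p^*)\le r_k+\kappa$. By Theorem 4.4 and Corollary 4.5, the distance of the written row from $p_i^*$ is at most

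$$\omega(r_k+\kappa)+2\zeta\le\omega(r_k)+\omega(\kappa)+2\zeta\le r_{k+1}+\kappa.\qquad\square$$

The rounded solution is also eventually independent of the schedule.

**Corollary 5.3.** *Suppose updates are exact, and use the same thresholds $U_1,\dots,U_n$ in all executions. With probability at least $1-nLr_k$, every execution rounds to $X(p^*)$ at all times after $k$ epochs. With probability one, the rounded solution of every fair execution eventually stays at $X(p^*)$.*

*Proof.* After $k$ epochs, $|p_e-p_e^*|\le r_k/2$ for all $e$. The rounded solution can differ from $X(p^*)$ only if some $U_i$ is within $r_k/2$ of some $p^*_{iz}$. This event does not involve the schedule. Its probability is at most $nLr_k$, which tends to zero. □

### 5.3 Scalability

A good objective value is reached after a number of epochs that depends on neither $n$ nor $L$.

**Lemma 5.4.** *Let $F$ be non-negative and submodular, and let all updates be $\zeta$-accurate. If every row of $p$ has depth at least $k+1$, then*

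$$G(p)\ge\Big(\frac12-\frac{\eta^2}4-17(r_k+\kappa)\Big)F^*.$$

*Proof.* Put $r=r_k+\kappa$. We may assume $r\le1/2$, since otherwise the claim is trivial.

Take a row of $p$, and let $v$ be the completed view from which it was computed. Both $p$ and $v$ are within $r$ of $p^*$, so $\operatorname{dist}(p,v)\le2r$. By Lemma 4.2, the estimates used for that row satisfy

$$|\hat\alpha_e-\alpha_e(p)|+|\hat\beta_e-\beta_e(p)|\le(\exp(2r)-1+\zeta)\,s_e(v)\le(8r+2\zeta)\,\hat s_e.$$

The last step uses $\exp(2r)-1\le4r$ and $s_e(v)\le2\hat s_e$. Apply Theorem 5.1 with $\delta=8r+2\zeta$, and note that $4\zeta\le\kappa\le r$. □

**Theorem 5.5.** *Let $F$ be non-negative and submodular on $\{0,\dots,L\}^n$, and let $0<\epsilon\le1/2$. Set $\eta=\sqrt\epsilon$. There is $K=O(\epsilon^{-1/2}\log(1/\epsilon))$ with the following property.*

*Suppose an execution starts at most $N$ updates and stops when all rows have depth at least $K$. If each update uses $O(L\epsilon^{-3}\log(2n)\log(LN/\epsilon))$ value queries, then rounding the final state with fresh thresholds gives*

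$$E[F(X)]\ge(1/2-\epsilon)F^*.$$

*The scheduler may see all past random choices. Run synchronously, the algorithm uses $K$ rounds of queries and $\tilde O(nL\epsilon^{-7/2})$ queries in total.*

*Proof.* Take $\zeta=\epsilon^{3/2}/272$, so that $17\kappa\le\epsilon/4$. Choose $K$ so that $17r_{K-1}\le\epsilon/4$.

Each update applies Lemma 4.6 with $\nu=\epsilon/(2N)$, drawing its samples after reading its view. All updates are then accurate with probability at least $1-\epsilon/2$. On this event, Lemma 5.4 gives ratio $1/2-3\epsilon/4$. Since $F\ge0$, the expected ratio is at least

$$(1-\epsilon/2)(1/2-3\epsilon/4)\ge1/2-\epsilon.$$

In a synchronous run, each round updates all $n$ variables and raises the depth by one. Hence $N=nK$. □

**Example: bounded delay.** Suppose every $B$ consecutive writes cover all variables. Suppose also that each value in a view was current at most $\tau$ writes before the resulting write. An epoch then takes at most $B+\tau$ writes. If $B=O(n)$, adversarial delays as large as $n$ cost only a constant factor in the bound on the number of writes, and leave the approximation guarantee unchanged.

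**Example: continuous objectives.** Let $F\ge0$ be submodular on $[0,1]^n$ and $C$-Lipschitz in each coordinate. Restricting it to a grid with $L$ steps lowers the optimum by at most $nC/L$. Theorem 5.5 applies to this grid, with the same number of rounds for every $L$.

## 6 Optimal stability

Theorem 5.2 also controls changes in the objective. Suppose exact updates for another submodular function are $\zeta$-accurate for $F$. An execution of these updates started at their own fixed point never moves, while its depth grows without bound. The two fixed points are therefore within distance $\kappa$.

For directed cuts, this bound has the best possible order. A *solution map* deterministically assigns inclusion probabilities to the vertices of each weighted digraph, to be rounded independently. It may use unlimited computation. Let $M(\xi)$ be the supremum of the change in any one probability when each arc weight is multiplied by a factor in $[1-\xi,1+\xi]$.

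**Theorem 6.1.** *Let $0\le\epsilon\le1/64$ and $0<\xi\le1/6$. Put $\mu=\min\{\sqrt\xi,\ \xi/\sqrt\epsilon\}$, with $\mu=\sqrt\xi$ if $\epsilon=0$.*

1. *The map $F\mapsto p^*$ with $\eta=2\sqrt\epsilon$ has ratio at least $1/2-\epsilon$ and satisfies $M(\xi)\le6\mu$.*
2. *Every solution map with ratio at least $1/2-\epsilon$ satisfies $M(\xi)\ge\mu/64$, already on two vertices.*

*Proof.* An arc of weight $w$ contributes $w/2$ to $s_i$ at either endpoint. Its contributions to $\alpha_i$ and $\beta_i$ have absolute values summing to at most $3w/2$. Updates with the perturbed weights are therefore $3\xi$-accurate, and each probability moves by at most $\kappa/2\le6\mu$. The ratio follows from Theorem 5.1. This proves part 1.

For part 2, give the arcs $1\to2$ and $2\to1$ weights $1+t$ and $1-t$, where $|t|\le1/2$. The optimum is $1+|t|$. Let the map return $(x,y)$, and put $c(t)=x-y$. The expected cut is

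$$x+y-2xy+tc=\frac12+\frac{c^2}2+tc-\frac{(x+y-1)^2}2.$$

The approximation guarantee thus implies

$$\frac{c^2}2+tc\ge\frac{|t|}2-2\epsilon.\tag{1}$$

Since $|c|\le1$, inequality (1) forces $c(1/2)>0>c(-1/2)$. A step of at most $\xi/2$ in $t$ changes $c$ by at most $2M(\xi)$. Hence some $t_0$ has $|c(t_0)|\le2M(\xi)$.

Let $h=\max\{\xi,16\epsilon\}\le1/4$. Choose $t_1\in[-1/2,1/2]$ with $|t_1|\ge h$ and $|t_1-t_0|\le h$. It is at most $3h/\xi$ steps from $t_0$, so

$$|c(t_1)|\le8M(\xi)h/\xi.$$

On the other hand, $|c(t_1)|\ge\sqrt h/2$. This is immediate if $|c(t_1)|>1/4$. Otherwise (1) gives $c(t_1)^2/2\ge h/4-2\epsilon\ge h/8$.

Combining the two bounds gives $M(\xi)\ge\xi/(16\sqrt h)\ge\mu/64$. □

The same example explains the factor $\epsilon^{-1/2}$ in our epoch bound.

**Corollary 6.2.** *Consider a deterministic iteration for directed cuts on a metric state space, with these properties:*

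- *The initial state does not depend on the weights.*
- *Each inclusion probability is a fixed $1$-Lipschitz function of the state.*
- *The update map is non-expansive.*
- *Changing the weights by factors in $[1-\xi,1+\xi]$, for $\xi\le1/6$, moves the image of any state by at most $C\xi$.*

*For $0<\epsilon\le1/64$, guaranteeing ratio $1/2-\epsilon$ after $k$ synchronous steps requires $k\ge1/(64C\sqrt\epsilon)$.*

*Proof.* After $k$ steps, $M(\xi)\le kC\xi$. Apply Theorem 6.1 with $\xi=\epsilon$. □

Our map $T$, started at the all-halves state, has these properties with $C=6$. Its epoch bound is therefore optimal within this class, up to the logarithmic factor.

## 7 Related work

**Related methods for other problems.** Convergence of maximum-norm contractions under total asynchrony is classical [10, 11], and the induction in Theorem 5.2 follows that theory. Logarithmic metrics for scalable maps go back to Thompson [12]. Yates [13] used scalability to analyze asynchronous power control. The analysis of Hogwild for convex objectives [14] assumes bounded delays and sparsity. The formula in Lemma 4.1 is the max–min formula of isotonic regression [15].

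**Other methods for this problem.** Chen, Feldman and Karbasi [4] and Ene, Nguyen and Vladu [5] obtained ratio $1/2-\epsilon$ in $\tilde O(1/\epsilon)$ synchronized rounds. Their methods cover set functions and continuous functions with diminishing returns. Ene and Nguyen [6] proved that $\Theta(\log(1/\epsilon))$ is the worst-case round complexity for set functions, and that a constant expected number of rounds suffices.

Without concavity along coordinates, sequential algorithms with ratio $1/3$ appear in [8, 9]. Niazadeh, Roughgarden and Wang [7] reached $1/2$. The concave envelope in Appendix A is inspired by their analysis.

Our closest technical predecessor is [6]. The path averages and Lemma 2.1 come from that paper, which credits a similar vector field to Aggarwal and Lu and reports an independent derivation of its inequality by Quinn and Aggarwal. The row-sum identity behind Lemma 4.2 also appears there, where it gives a Lipschitz constant of $8$ in a weighted Euclidean norm. Appendix B adapts their variance argument. The new ingredient here is a response that both contracts and preserves the ratio, for any number of levels.

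There are two generic ways to tolerate asynchrony without a contraction. One can fix the order and coins of double greedy and repeatedly recompute each decision from the earlier ones, but this is only guaranteed to settle after $n$ epochs. One can also store every round of a synchronous algorithm and keep recomputing each round from its predecessors [16]. Applied to [6], this needs fewer epochs than our rule on set functions, at the cost of storing the history. Neither construction by itself gives the error tolerance of Theorem 5.2 or the stability of Theorem 6.1.

## 8 Discussion

The trade-off between coordination and approximation in [3] can be removed by letting threads revise fractional decisions. Every non-negative submodular function on $\{0,\dots,L\}^n$ has a distinguished $1/2$-approximate product distribution, and threads making exact updates converge to it under any fair schedule.

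We have not evaluated the rule experimentally, and the dependence of the sampling cost on $\epsilon$ can probably be improved. It is also open which constrained problems admit a contraction at their optimal ratio.

## A Proof of the approximation bound

We first treat one variable.

**Lemma A.1.** *Suppose $\alpha_z+\beta_z\ge0$ for all $z$. Let $p=R(\alpha,\beta)$ and $\bar S=S(L)$. For a level $m\in\{0,\dots,L\}$, define*

$$\mathrm{gain}=\sum_z\big[p_z\alpha_z+(1-p_z)\beta_z\big],\qquad \mathrm{loss}=\sum_{z\le m}(1-p_z)\alpha_z+\sum_{z>m}p_z\beta_z.$$

*Then $\mathrm{gain}\ge\bar S/2$ and $\mathrm{gain}-2\,\mathrm{loss}\ge-\eta^2\bar S/4$.*

*Proof.* In terms of the random level $Z$,

$$\mathrm{gain}=E[D(Z)]+\frac{\bar S-D(L)}2,\qquad 2\,\mathrm{loss}=D(m)-E[D(Z)]+E|S(m)-S(Z)|.\tag{2}$$

Let $C$ be the least concave function on $[0,\bar S]$ with $C(S(z))\ge D(z)$ for every $z$. It is piecewise linear. Write $w(u)$ for its slope, and put

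$$y(u)=\frac{2w(u)}{2\gamma+3|w(u)|},\qquad c_0=C(0)\ge0,\qquad c_1=C(\bar S)-D(L)\ge0.$$

All integrals below are over $[0,\bar S]$, and vanish if $\bar S=0$.

Suppose $Z$ is chosen by maximization and $W$ is not one of the finitely many slopes of $C$. Then $(S(Z),D(Z))$ is a vertex of the graph of $C$. Away from breakpoints, $S(Z)>u$ holds exactly when $W<w(u)$. Including the two extreme choices of $Z$, we get

$$P(S(Z)>u)=\frac{1+y(u)}2\qquad\text{for almost every }u.$$

The extreme choices lie below the graph of $C$ by $c_0$ and $c_1$. Therefore

$$E[D(Z)]=c_0+\int\frac{(1+y)w}2-\frac{c_0+c_1}6,\qquad D(L)=c_0-c_1+\int w.$$

Let $\sigma(u)=1$ for $u<S(m)$, and $\sigma(u)=-1$ otherwise. Then

$$D(m)\le C(S(m))=c_0+\int\frac{(1+\sigma)w}2,\qquad E|S(m)-S(Z)|=\int\frac{1-\sigma y}2.$$

Substituting into (2) gives

$$\mathrm{gain}=\frac{c_0+c_1}3+\frac12\int(1+yw),$$

$$2\,\mathrm{loss}\le\frac{c_0+c_1}6+\frac12\int\big(1-yw+\sigma(w-y)\big).$$

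Since $yw\ge0$, the first claim follows. Subtracting the two expressions gives

$$\mathrm{gain}-2\,\mathrm{loss}\ge\int\Big(yw-\frac{|w-y|}2\Big).$$

By the definition of $y$, we have $|w-y|=|y|(\eta+3|w|/2)$. The integrand thus equals $|y|(|w|-2\eta)/4$. This is non-negative if $|w|\ge2\eta$. Otherwise, since $|y|\le|w|$, it is at least $|w|(|w|-2\eta)/4\ge-\eta^2/4$. □

*Proof of Theorem 5.1.* We may assume $\delta\le1/4$, since otherwise the claim is trivial. Let $x^*$ be optimal, and define $o_{iz}=1$ exactly when $z\le x_i^*$. Then $G(o)=F^*$. Put $\hat S=\sum_e\hat s_e$.

Apply Lemma A.1 to each row, using the numbers $\hat\alpha,\hat\beta$ and the level $m=x_i^*$. Then replace these numbers by $\alpha(p),\beta(p)$, keeping $p$ fixed. Because $p_e\in[1/6,5/6]$, their coefficients have absolute value at most $1$ in the gain, and at most $3/2$ in the gain minus twice the loss.

Sum over the rows, and use Lemma 2.1 together with $G(\mathbf 0),G(\mathbf 1)\ge0$. We obtain

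$$2G(p)\ge\Big(\frac12-\delta\Big)\hat S,\qquad 4G(p)-2F^*\ge-\Big(\frac{\eta^2}4+\frac{3\delta}2\Big)\hat S.$$

The first inequality gives $\hat S\le8G(p)$. The second then gives

$$G(p)\ge\frac{F^*}{2+\eta^2+6\delta}\ge\Big(\frac12-\frac{\eta^2}4-2\delta\Big)F^*.\qquad\square$$

## B Estimating an update from value queries

Fix $e=(i,z)$ and a view $v\in\mathcal P$, and write $s=s_e(v)$. The increment $h(x)=F(x_{-i},z)-F(x_{-i},z-1)$ is non-increasing in $x$. For $0\le u\le1/2$, let

$$\Gamma(u)=G_e(u\mathbf 1)-G_e((1-u)\mathbf 1).$$

This function is non-negative and non-increasing, and $\Gamma(0)=\max h-\min h$.

For $t\le1/2$, monotonicity gives $G_e(tv)-G_e(\mathbf 1-t(\mathbf 1-v))\ge\Gamma(t)$. The left side is non-negative for all $t$, and its integral is $s$. Also, with probability $(1-2u)^{n-1}$, all thresholds $U_j$ with $j\ne i$ lie between $u$ and $1-u$. Hence $\Gamma(u)\ge(1-2u)^{n-1}\Gamma(0)$. Together these give

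$$s\ge\int_0^{1/2}\Gamma(u)\,du\ge\frac{\Gamma(0)}{2n}.\tag{3}$$

The next bound adapts [6, Lemma 6.2].

**Lemma B.1.** *If $0<u\le1/4$ and all entries of $q\in\mathcal Q$ lie in $[2u,1-2u]$, then $\operatorname{Var}h(X(q))\le12\,\Gamma(u)^2$.*

*Proof.* Let $H=h(X(q))$, and let $H_1,H_2$ be independent copies of $h(X(u\mathbf 1))$. The join of two independent copies of $X(u\mathbf 1)$ has the law of $X((2u-u^2)\mathbf 1)$, which is stochastically below $X(q)$. Thus $H$ is stochastically at most $\min\{H_1,H_2\}$.

Let $c$ be a median of $H$. For $\ell\ge c$, we have both $P(H>\ell)\le1/2$ and $P(H>\ell)\le P(H_1>\ell)^2$. It follows that $P(H>\ell)\le P(H_1>\ell)/\sqrt2$. Since $P(H>\ell)\le P(H_1>\ell)$ for all other $\ell$ as well, integration gives

$$(1-1/\sqrt2)\,E[(H_1-c)_+]\le E[H_1]-E[H].$$

Consequently

$$E[(H-c)_+^2]\le E[(H_1-c)_+(H_2-c)_+]\le12\big(G_e(u\mathbf 1)-G_e(q)\big)^2.$$

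The same argument with meets of copies of $X((1-u)\mathbf 1)$ gives

$$E[(c-H)_+^2]\le12\big(G_e(q)-G_e((1-u)\mathbf 1)\big)^2.$$

The two differences on the right are non-negative and sum to $\Gamma(u)$. Adding the bounds proves the lemma. □

*Proof of Lemma 4.6.* Let $J=\lceil\log_2n\rceil$. Partition $(0,1]$ into $(0,2^{-J}]$ and the intervals $(a,2a]$ for $a=2^{-1},\dots,2^{-J}$. In each interval $I$, draw a uniform $t$ and a fresh rounding $X(tv)$. The sum of the terms $|I|\,h(X(tv))$ is an unbiased estimate of $\alpha_e(v)$.

By (3), the term for $(0,2^{-J}]$ has standard deviation at most $\Gamma(0)/n\le2s$.

For $I=(a,2a]$, Lemma B.1 applies to $q=tv$ with $u=a/12$. The conditional mean $G_e(tv)$ lies in an interval of length $\Gamma(a/12)$. By the law of total variance, this term has standard deviation at most

$$4a\,\Gamma(a/12)\le96\int_{a/24}^{a/12}\Gamma(u)\,du.$$

These ranges of integration do not overlap. By (3), the whole estimate has standard deviation at most $98s$. The same bound holds for the corresponding estimate of $\beta_e(v)$, which uses the points $\mathbf 1-t(\mathbf 1-v)$.

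Evaluating $F(X_{-i},z)$ for all $z$ at each sampled point gives all $2L$ estimates for the row, with $O(L\log(2n))$ queries. By Chebyshev's inequality, a mean of $O(\zeta^{-2})$ repetitions has error at most $\zeta s/2$ with probability at least $3/4$. If $s=0$, it is exact.

Taking medians of $O(\log(L/\nu))$ such means makes all $2L$ estimates this accurate with probability at least $1-\nu$. No query depends on the answer to another, so they form one batch. □
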